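\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\demd}{d_e}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vo}{\mathbf{o}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\rej}{\mathsf{rej}}
\newcommand{\TM}{\mathcal{M}}
\newcommand{\net}{\mathcal{N}}

\title{Undecidability of the Earth Mover's Distance\\ between sets of line segments in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P$ and $S$ be finite sets of line segments of the same total length, with mass spread uniformly along them. Their Earth Mover's Distance can be approximated to any precision.

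We prove that, for the Euclidean metric in $\R^3$, it is undecidable whether this distance is at most a given integer. This holds for a bounded number of pairwise disjoint segments with integer endpoints and integer lengths, and it extends to $r$-dimensional simplices in $\R^{r+2}$. For segments in $\R^3$ we also show that no algorithm can estimate, to within a certain constant fraction of the total mass, how much mass an optimal plan moves between two given segments. In contrast, when $P$ is a set of weighted points, an optimal plan can be computed exactly and the comparison is decidable, in every dimension. The case of two sets of segments in the plane remains open.
\end{abstract}

\section{Introduction}
The earth mover's distance (EMD) compares two shapes by the work needed to rearrange one into the other. If $P$ and $S$ carry mass distributions $\mu_P$ and $\mu_S$ with the same total, then
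\[
  \demd(P,S)=\min_{\eta}\int |x-y| \dd\eta(x,y),
\]
where $\eta$ ranges over the \emph{transport plans}: the measures on pairs of points with marginals $\mu_P$ and $\mu_S$. Throughout this paper, $|x-y|$ is the Euclidean distance.

For finite point sets this is a linear program. Van Kreveld, Staals, Vaxman and Vermeulen~\cite{kreveld} studied the problem for sets of segments, triangles and simplices, and gave approximation algorithms. They solved one case exactly, namely points to segments in the plane under the $L_1$ metric. They observed that this solution does not appear to extend to the Euclidean metric or to two sets of segments, and they left open whether the Euclidean problem has an exact algorithm at all, however slow.

In this paper we show that the answer depends on the objects. For points and segments, an exact algorithm exists in every dimension. For two sets of segments in $\R^3$ it does not: the question ``is $\demd(P,S)\le K$?'' is undecidable. The instances in our reduction consist of a bounded number of disjoint segments, all of density one, with integer endpoints and lengths, and $K$ is an integer. Thus the difficulty has nothing to do with the encoding of real numbers or with a specially designed cost function. We also show that a basic feature of optimal plans for such instances cannot even be estimated, although plans of nearly optimal cost are easy to compute. Table~\ref{tab:results} lists the results.

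The reduction has two parts. We first build a flow network whose nodes are intervals and whose arcs carry M\"obius maps, and which has a flow exactly when a Turing machine does not accept. We then realise this network by segments. The main obstacle is that the network must rescale intervals exactly, whereas in Euclidean transport the map between two segments is dictated by the geometry. We overcome it with an identity for pairs of skew lines (Lemma~\ref{lem:link}).

As far as we know, this is the first proof that the optimal cost of a transport problem between two explicitly given polyhedral measures cannot be compared with a rational number. We treat points to segments in Section~\ref{sec:points}, the networks in Section~\ref{sec:flows}, segments to segments in Section~\ref{sec:segments}, and simplices in Section~\ref{sec:higher}.

\begin{table}[b]
\centering
\begin{tabular}{llll}
\toprule
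Objects & Space & Is $\demd(P,S)\le K$? & Optimal plan\\
\midrule
Points to segments & $\R^d$ & decidable (Thm.~\ref{thm:points}) & computable (Thm.~\ref{thm:points})\\
Segments to segments & $\R^3$ & undecidable (Thm.~\ref{thm:main}) & not approximable (Thm.~\ref{thm:plan})\\
Triangles to triangles & $\R^4$ & undecidable (Cor.~\ref{cor:simplices}) & \\
$r$-simplices to $r$-simplices & $\R^{r+2}$ & undecidable (Cor.~\ref{cor:simplices}) & \\
\bottomrule
\end{tabular}
\caption{Results for the Euclidean metric and rational coordinates.}
\label{tab:results}
\end{table}

\section{Related work}
For the general theory of optimal transport we refer to Villani~\cite{villani}. Between weighted point sets in fixed dimension, Fox and Lu~\cite{fox} compute a $(1+\varepsilon)$-approximate plan deterministically in near-linear time. When only one side is discrete, optimal plans are described by additively weighted Voronoi diagrams; see Gei\ss{} et al.~\cite{geiss}. Agarwal et al.~\cite{agarwal} solve this case with additive error $\varepsilon$ in time logarithmic in $1/\varepsilon$, given an oracle for the continuous side. Approximations of this kind cannot confirm that the distance equals a given number.

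There are few exact results for continuous objects. The $L_1$ algorithm of van Kreveld et al.~\cite{kreveld} is a convex quadratic program. Treleaven and Frazzoli~\cite{treleaven} also obtain a convex quadratic program, for piecewise uniform distributions on a road network with distances measured along the roads. Our result shows that the problem changes completely when mass may leave the roads and travel through space.

The lower bounds for the EMD that we are aware of mostly concern running time. For instance, Rohatgi~\cite{rohatgi} gives conditional quadratic bounds for point sets, and Ta\c{s}kesen et al.~\cite{taskesen} prove that semi-discrete transport is \#P-hard; in both cases the dimension grows with the input. Lee, Boche and Kutyniok~\cite{lee} show that a maximiser in the dual formulation of the EMD cannot be computed. In their setting the densities are given by programs. For inputs of that kind even equality of two numbers is undecidable, whereas our input is a list of integers.

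Two older ideas lie behind our reduction. Moore~\cite{moore} and Reif, Tygar and Yoshida~\cite{reif} showed that a particle or a light ray in a finite three-dimensional scene can simulate a Turing machine. A single trajectory has measure zero and does not affect the EMD, so we need a different encoding. Goldschlager, Shaw and Staples~\cite{goldschlager} simulated Boolean circuits by flows with geometrically decreasing capacities. Our networks apply this idea to an infinite, self-similar circuit.

\section{Preliminaries}\label{sec:prelim}
Every segment carries its length measure, and $|P|$ is the total mass of $P$. We do not normalise $|P|$ to one; scaling the coordinates does so. For a measure $\mu$ we write $\mu|_I$ for its restriction to $I$ and $g_*\mu$ for its image under a map $g$. The minimum in the definition of $\demd$ is attained~\cite[Theorem~4.1]{villani}.

A \emph{potential} is a $1$-Lipschitz function $\varphi$ on the union of the objects. Its \emph{value} is $V=\int\varphi\dd\mu_P-\int\varphi\dd\mu_S$. A plan is \emph{tight} if it is concentrated on the pairs $(x,y)$ with $\varphi(x)-\varphi(y)=|x-y|$.

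\begin{lemma}\label{lem:tight}
If a tight plan exists, then $\demd(P,S)=V$ and the optimal plans are exactly the tight ones. Otherwise $\demd(P,S)>V$.
\end{lemma}
\begin{proof}
The cost of a plan $\eta$ minus $V$ is the integral of the non-negative function $|x-y|-\varphi(x)+\varphi(y)$ with respect to $\eta$, and an optimal plan exists.
\end{proof}

We parametrise lines by $z\in(-1,1)$, or equivalently by the angle $\psi=2\arctan z\in(-\pi/2,\pi/2)$. Then $\tan\psi=2z/(1-z^2)$ and $\sec\psi=(1+z^2)/(1-z^2)$. Our reference measure is
\[
  \sigma=\tfrac12\dd(\tan\psi)=\frac{1+z^2}{(1-z^2)^2}\dd z .
\]
A \emph{step measure} is a finite sum of terms $q\,\sigma|_I$, where $q$ is rational and $I$ is an interval with rational endpoints. The \emph{rotation} $\rho_\theta$ is the map $\psi\mapsto\psi+\theta$, that is,
\[
  \rho_\theta(z)=\frac{z+\tan(\theta/2)}{1-z\tan(\theta/2)} .
\]
A \emph{scaling} is a map $z\mapsto\kappa z$ with $\kappa>0$. An angle is \emph{Pythagorean} if its sine and cosine are rational. The angle $\psi$ is Pythagorean exactly when $z$ is rational.

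\section{Points to segments}\label{sec:points}
Let $P=\{p_1,\dots,p_n\}$ be weighted points and let $S$ be a set of segments in $\R^d$, with rational coordinates and equal total mass. Since lengths may be irrational, we allow the weights to be real algebraic numbers. An \emph{interval plan} cuts each segment into finitely many intervals and serves each interval from a single point. For $\omega\in\R^n$, the \emph{cell} of $p_i$ is the set of all $x$ with $|x-p_i|-\omega_i\le|x-p_j|-\omega_j$ for every $j$. By Kantorovich duality~\cite[Theorem~5.10]{villani}, a plan is optimal if and only if, for some $\omega$, every $p_i$ sends mass only into its own cell.

\begin{lemma}\label{lem:interval}
An optimal interval plan with algebraic breakpoints exists and can be computed.
\end{lemma}
\begin{proof}
Take an optimal plan and a corresponding $\omega$. The cells are semialgebraic. Hence, up to finitely many points, each segment is a finite union of intervals on which membership in every cell is constant. Cut each such interval into consecutive parts whose lengths are the amounts it receives from $p_1,\dots,p_n$. This gives an interval plan that respects the cells, so it is optimal.

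The \emph{pattern} of an interval plan lists, for each segment, the points that serve its intervals in order. For a fixed pattern, consider the following condition on $\omega$ and the breakpoints: each point sends out its weight, and each interval lies in the cell of its point. This is a first-order formula over the reals with algebraic coefficients. By quantifier elimination~\cite{basu} we can decide whether it has a solution, and find an algebraic solution if so. We try all patterns in turn until one succeeds.
\end{proof}

To compare the cost with a rational number we use Baker's theorem: a non-zero linear combination of logarithms of algebraic numbers, with algebraic coefficients, is transcendental~\cite[Chapter~2]{baker}.

\begin{theorem}\label{thm:points}
Let $P$ be a set of points with positive algebraic weights and $S$ a set of segments in $\R^d$, with rational coordinates and equal total mass. One can compute an exact optimal plan, and decide for any rational $K$ whether $\demd(P,S)$ is less than, equal to or greater than $K$.
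\end{theorem}
\begin{proof}
Compute the plan of Lemma~\ref{lem:interval}. Suppose a point at distance $R>0$ from a line serves the interval $[t_1,t_2]$ on it, measured from the foot of the perpendicular. The cost is
\begin{equation}\label{eq:integral}
 \int_{t_1}^{t_2}\sqrt{t^2+R^2}\dd t=\Bigl[\tfrac12 t\sqrt{t^2+R^2}+\tfrac12R^2\log\bigl(t+\sqrt{t^2+R^2}\bigr)\Bigr]_{t_1}^{t_2}.
\end{equation}
For $R=0$ the cost is algebraic. So $\demd(P,S)=q_0+\sum_{i\ge1}q_i\log r_i$ for known real algebraic numbers with $q_i>0$ and $r_i>1$ for $i\geq 1$. If the sum is empty, we compare two algebraic numbers. Otherwise the sum is positive, so $\demd(P,S)$ is transcendental. It then differs from $K$, and evaluation with increasing precision tells us which is larger.
\end{proof}

\section{Flows on intervals}\label{sec:flows}
We now turn to undecidability. Fix a Turing machine $\TM$ whose input $k\ge1$ is given by a single mark in cell $k$ of an otherwise empty tape, with the head starting in cell $0$. The machine may accept, reject or run forever. We choose it so that no decidable set contains all accepted inputs and no rejected input; such machines exist~\cite{rogers}. In particular, acceptance is undecidable. In this section we express the behaviour of $\TM$ as a flow problem.

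\subsection{Encoding a computation}
We start with a standard encoding.

\begin{lemma}\label{lem:table}
There are a finite alphabet $\Gamma$ with symbols $\square,\mathsf{start},\acc,\rej$ and a map $F:\Gamma^2\times\{0,1\}\to\Gamma$ with $F(\square,\square,0)=\square$ such that the following holds. Put $U(0,0)=\mathsf{start}$, put $U(i,j)=\square$ if $i<0$ or $j<0$, and otherwise put
\[
 U(i,j)=F\bigl(U(i-1,j),\,U(i,j-1),\,\chi_{ij}\bigr),
\]
where $\chi_{ij}=1$ exactly when $(i,j)=(2k,0)$. Then $U$ contains $\acc$ if and only if $\TM$ accepts $k$, and $U$ contains $\rej$ if and only if $\TM$ rejects $k$.
\end{lemma}
\begin{proof}
Write a configuration as a word with one letter per cell, recording the content of the cell and, if the head is there, the state. Let $\square$ stand for an empty cell without the head, and $\acc$ and $\rej$ for a cell with the head in a halting state. Each letter is a function of three consecutive letters of the previous configuration. Let $\Gamma$ consist of the letters and the pairs of letters, with $(\square,\square)$ identified with $\square$. The map $F$ combines two letters into a pair, and two overlapping pairs into the next letter. Then the diagonal $i+j=2t$ holds the configuration at time $t$, with cell $(i-j)/2$ at position $(i,j)$. Cell $k$ first appears at $(2k,0)$, before the head can have read it, and $F(\cdot,\cdot,1)$ writes the mark into the letter it produces.
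\end{proof}

We store the table on the positive real line. Let $a_1<a_2$ be a power of $4$ and a power of $9$, with $a_1\ge16|\Gamma|^3$. For a positive even integer $N$, call the numbers $Na_1^ia_2^j$ with $i,j\ge0$ \emph{addresses}, and define
\[
 u(\xi)=\begin{cases}U(i,j)&\text{if }\lfloor\xi\rfloor\text{ is the address }Na_1^ia_2^j,\\ \square&\text{if }\lfloor\xi\rfloor\text{ is not an address.}\end{cases}
\]
Let $\chi(\xi)$ be $1$ if $\lfloor\xi\rfloor=Na_1^{2k}$ and $0$ otherwise, and put
\[
 g_1(\xi)=a_1\xi,\qquad g_2(\xi)=a_1\xi+1,\qquad g_3(\xi)=a_2\xi,\qquad g_4(\xi)=a_2\xi+1 .
\]

\begin{lemma}\label{lem:recurrence}
There is a map $\Phi:\Gamma^4\times\{0,1\}\to\Gamma$, independent of $k$ and $N$, such that
$u(\xi)=\Phi\bigl(u(g_1^{-1}\xi),\dots,u(g_4^{-1}\xi),\chi(\xi)\bigr)$ for all $\xi\ge N+1$.
\end{lemma}
\begin{proof}
Let $\langle\gamma,\gamma'\rangle$ be $\gamma$ if $\gamma'=\square$, and $\square$ otherwise. Put $n=\lfloor\xi\rfloor$. We claim that $\langle u(\xi/a_1),u((\xi-1)/a_1)\rangle$ is $u(n/a_1)$ if $a_1$ divides $n$, and $\square$ otherwise. This is clear if $u(\xi/a_1)=\square$. If not, $m=\lfloor\xi/a_1\rfloor$ is an address. If $n=a_1m$, then $\lfloor(\xi-1)/a_1\rfloor=m-1$ is odd and so not an address, and the bracket equals $u(m)$. If $n>a_1m$, then $a_1$ does not divide $n$, both arguments equal $u(m)\neq\square$, and the bracket equals $\square$. This proves the claim, and the same holds for $a_2$.

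Now take $\Phi(\gamma_1,\dots,\gamma_4,\chi)=F(\langle\gamma_1,\gamma_2\rangle,\langle\gamma_3,\gamma_4\rangle,\chi)$. If $n$ is the address of $(i,j)$, the two brackets are $U(i-1,j)$ and $U(i,j-1)$, by unique factorisation. If $n$ is not an address, then neither are $n/a_1$ and $n/a_2$, and we obtain $F(\square,\square,0)=\square$.
\end{proof}

\subsection{The maps}\label{sec:maps}
The geometry will provide only scalings and small rotations of the parameter $z$. We therefore relate $\xi$ to $z$ in such a way that the $g_i$ are composed of these. Let $J$ be a large even integer, to be fixed in Section~\ref{sec:masses}, and put
\[
 \alpha=2\arctan\frac1J,\qquad \alpha'=2\arctan\frac1{2J},\qquad Z=\{z:0\le\psi<2\alpha+2\alpha'\}.
\]
We assume $Z\subset[0,\frac14]$, so that $\dd z\le\sigma\le2\dd z$ on $Z$. Let $\tau=\tan\alpha$, $\tau'=\tan2\alpha$, $\kappa_1=\tau'/\tau$ and $\kappa_2=(1+\tau'^2)/(\kappa_1(1+\tau^2))$. Substitution gives
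\[
 \kappa_2\,\rho_{-4\alpha}\bigl(\kappa_1\,\rho_{2\alpha}(z)\bigr)
 =\frac{\kappa_2\kappa_1(1+\tau^2)z}{1+\tau'^2+\tau(\kappa_1^2-1)z}=\frac{z}{1+cz/2},
 \qquad c=\frac{2\tau(\kappa_1^2-1)}{1+\tau'^2}>0 .
\]
From now on we identify $z>0$ with $\xi=1/(cz)$. Applying the map above twice gives $z\mapsto z/(1+cz)$, which is $\xi\mapsto\xi+1$. The map $\xi\mapsto a_i\xi$ is the scaling by $1/\sqrt{a_i}$, applied twice.

Let $\mathcal G$ be the list consisting of the identity, the maps $g_i$ and $g_i^{-1}$, and the rotations $\rho_{2\alpha}$ and $\rho_{-2\alpha'}$. As $J\to\infty$ we have $\kappa_1\to2$ and $\kappa_2\to\frac12$. So each entry of $\mathcal G$ is a composition, of a form independent of $J$, of
\begin{itemize}
\item rotations $\rho_{2\theta}$, where $\theta$ is Pythagorean and tends to $0$, and
\item scalings by rational factors with positive rational limits, each factor occurring an even number of times.
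\end{itemize}

Let $E:Z\to Z$ equal $\rho_{2\alpha}$ where $\psi<2\alpha'$, and $\rho_{-2\alpha'}$ elsewhere.

\begin{lemma}\label{lem:ergodic}
The finite measures $f$ on $Z$ with $E_*f=f$ are the multiples of $\nu=\dd z/(1+z^2)$. Moreover, $\sigma/2\le\nu\le\sigma$ on $Z$.
\end{lemma}
\begin{proof}
In terms of $\psi$, the map $E$ rotates a circle of length $2\alpha+2\alpha'$ by $2\alpha$, and $\nu=\dd\psi/2$. An irrational rotation preserves only the multiples of arc length, so it suffices to show that $\alpha/\alpha'$ is irrational. If $m\alpha=m'\alpha'$ for positive integers $m,m'$, then
\[
 (J+\mathrm i)^m(2J-\mathrm i)^{m'}=(J-\mathrm i)^m(2J+\mathrm i)^{m'} .
\]
A Gaussian prime dividing $J+\mathrm i$ has odd norm, so it does not divide $J-\mathrm i$. It does not divide $2J+\mathrm i=2(J+\mathrm i)-\mathrm i$ either, a contradiction. Finally, the ratio of $\nu$ to $\sigma$ is $(1-z^2)^2/(1+z^2)^2\in[\frac12,1]$.
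\end{proof}

\subsection{The networks}
A \emph{network} is a finite directed multigraph. Each node $v$ has a \emph{supply} $b_v$, which is a signed measure on $Z$. Each arc $e$ has an interval $I_e\subseteq Z$, a map $g_e\in\mathcal G$ with $g_e(I_e)\subseteq Z$, and possibly a \emph{capacity}, which is a measure on $I_e$. A \emph{flow} assigns to each arc a finite measure $f_e\ge0$ on $I_e$, not exceeding the capacity, such that at every node $v$
\begin{equation}\label{eq:conservation}
 \sum_{e\text{ leaves }v}f_e-\sum_{e\text{ enters }v}(g_e)_*f_e=b_v .
\end{equation}
Unless stated otherwise, supplies are zero, and arcs have interval $Z$, the identity map and no capacity. A network is \emph{plain} if it has no capacities and its supplies are step measures.

Choose $N$ so large that $D_0=\{\xi\ge N/a_2\}$ lies in $Z$, and let $D=\{\xi\ge N+1\}$. Define the following measures on $D_0$:
\[
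 m_i=(g_i^{-1})_*(\sigma|_D),\qquad
 \omega_1=\tfrac14\sigma|_{D_0},\qquad \omega_2=\tfrac18\sigma|_{D_0},\qquad
 \omega_3=\tfrac58\sigma|_{D_0}-|\Gamma|^3\sum_{i=1}^4m_i .
\]
As a function of $z$, each $g_i$ has derivative at most $1/a_1$. Hence $m_i\le2\sigma/a_1$, and $\omega_3\ge0$ by the choice of $a_1$. The \emph{circuit} is the network with the following nodes and arcs.
\begin{itemize}
\item For each $\gamma\in\Gamma$ there is a node $v_\gamma$. Its supply is $\sigma$ restricted to the part of $D_0\setminus D$ where $u=\gamma$.
\item For each $\vec\gamma=(\gamma_1,\dots,\gamma_4)\in\Gamma^4$ there is a \emph{gate}. For $i=1,\dots,4$, it has an arc from $v_{\gamma_i}$ with interval $g_i^{-1}(D)$, map $g_i$ and capacity $m_i$. For each of the three intervals of $D$ on which $\chi$ is constant, it has an arc with that interval to $v_{\Phi(\vec\gamma,\chi)}$.
\item There is a \emph{collector} with supply $-(4|\Gamma|^3-1)\sigma|_D$. Every gate has an arc of capacity $3\sigma|_D$ to it.
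\item For $\gamma\in\Gamma$ and $l=1,2,3$ there is an \emph{outlet} $o_{\gamma,l}$, with an arc of capacity $\omega_l$ from $v_\gamma$.
\end{itemize}

\begin{lemma}\label{lem:circuit}
Exactly one assignment of measures to the arcs of the circuit respects the capacities and satisfies~\eqref{eq:conservation} at all nodes other than the outlets. In this assignment, $o_{\gamma,l}$ receives $\omega_l|_{\{u=\gamma\}}$.
\end{lemma}
\begin{proof}
We show that on $D_0\cap\{\xi<t\}$, the supply plus the inflow of each $v_\gamma$ is $\sigma|_{\{u=\gamma\}}$. This holds for $t=N+1$. Suppose that it holds for some $t$. The capacities of the arcs leaving $v_\gamma$ add up to $\sigma|_{D_0}$. So for $\xi<t$, these arcs are saturated where $u=\gamma$ and empty elsewhere.

Consider $D\cap\{\xi<a_1t\}$. There, the inflow of gate $\vec\gamma$ has density $\#\{i:\gamma_i=u(g_i^{-1}\xi)\}$ with respect to $\sigma$. These densities add up to $4|\Gamma|^3$, so the gates together send density one to the nodes $v_\gamma$, and the rest to the collector. At each $\xi$ exactly one gate has density four, and it can send only density three to the collector. Hence it sends density one onwards, and all other gates send everything to the collector. By Lemma~\ref{lem:recurrence}, the receiving node is $v_{u(\xi)}$. This proves the statement for $a_1t$.

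By induction, all measures are determined. The measures we found respect the capacities and satisfy~\eqref{eq:conservation}, which proves existence.
\end{proof}

\begin{lemma}\label{lem:networks}
For all large even $J$ and all $k\ge1$ there are plain networks $\net_k$ and $\net_k'$, of total supply zero, with the following properties.
\begin{enumerate}
\item[(a)] $\net_k$ has a flow if and only if $\TM$ does not accept $k$.
\item[(b)] $\net_k'$ has a flow. It has a \emph{test arc} that carries nothing in any flow if $\TM$ accepts $k$, and carries total mass at least $\sigma(Z)/16$ in every flow if $\TM$ rejects $k$.
\item[(c)] The graphs, and the entries of $\mathcal G$ assigned to their arcs, depend on neither $J$ nor $k$. For fixed $J$, only endpoints of intervals depend on $k$. They are rational and computable from $k$. Every flow is at most $C_0\sigma$ on each arc, with $C_0$ independent of $k$.
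\end{enumerate}
\end{lemma}
\begin{proof}
Take the circuit and a mirror copy of it. In the copy, all supplies are negated and all arcs are reversed, with inverse maps and with intervals and capacities carried over by the maps. The total supply is zero. By Lemma~\ref{lem:circuit}, the mirror outlet $\bar o_{\gamma,l}$ must be given exactly the measure that $o_{\gamma,l}$ receives.

For $\net_k$, add an arc from $o_{\gamma,l}$ to $\bar o_{\gamma,l}$ whenever $\gamma\ne\acc$. A flow exists if and only if $\{u=\acc\}$ has measure zero. Every entry of $U$ occupies an interval, so (a) follows.

For $\net_k'$, join all outlets except $o_{\acc,1}$ and $o_{\rej,2}$ to their mirror images. Add three nodes $X,Y,Y'$, an arc $X\to Y$ of capacity $\frac14\sigma|_Z$, the test arc $Y\to Y'$, and two arcs $Y'\to X$ for the two branches of $E$. Finally add the arcs
\[
 o_{\acc,1}\to X,\qquad Y\to\bar o_{\acc,1},\qquad o_{\rej,2}\to Y,\qquad X\to\bar o_{\rej,2}.
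\]
Let $f$ be the measure on the test arc. Equation~\eqref{eq:conservation} at the three new nodes says that $E_*f=f$ and that $X\to Y$ carries $f+\frac14\sigma|_{\{u=\acc\}}-\frac18\sigma|_{\{u=\rej\}}$. By Lemma~\ref{lem:ergodic}, the flows correspond to the numbers $t\ge0$ for which
\[
 0\le t\nu+\tfrac14\sigma|_{\{u=\acc\}}-\tfrac18\sigma|_{\{u=\rej\}}\le\tfrac14\sigma\quad\text{on }Z,
\]
with $f=t\nu$. If $\TM$ does not reject, $t=0$ is a solution, and if $\TM$ accepts it is the only one. If $\TM$ rejects, $t=\frac14$ is a solution, and every solution has $t\ge\frac18$. This gives (b).

It remains to make the networks plain. We remove capacities by the usual transformation~\cite{ahuja}. An arc $v\to v'$ with interval $I$, map $g$ and capacity $m$ is redirected, without capacity, to a new node of supply $-g_*m$. The new node also gets an identity arc from $v'$ with interval $g(I)$, and we add $g_*m$ to the supply of $v'$. Now every supply is a step measure plus a rational combination of the $m_i$. A term $qm_i$ at a node $v$ is replaced by a new node of supply $q\sigma|_D$. If $q>0$, this node gets an arc to $v$ with interval $D$ and map $g_i^{-1}$. If $q<0$, it gets an arc from $v$ with interval $g_i^{-1}(D)$ and map $g_i$. Both operations give a bijection between flows and preserve the total supply. Property (c) holds by construction.
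\end{proof}

\section{Segments to segments}\label{sec:segments}
We now realise either family of networks from Lemma~\ref{lem:networks} by segments in $\R^3$, together with a potential whose tight plans correspond to flows. We call the segments of $P$ \emph{red} and those of $S$ \emph{blue}. We first place the supporting lines, then assign masses to them, and then make all densities equal to one. Finally, we make the value of the potential rational.

\subsection{Rods and links}
A \emph{rod} $A$ is a red or blue line with a centre $\vc$, a unit direction $\ve$, a radius $R>0$ and an offset $h$, all rational. Its point with parameter $z$, and the potential at that point, are
\[
 \vx_A(z)=\vc+R\tan\psi\;\ve,\qquad \varphi_A(z)=h-R\sec\psi .
\]
The length measure on $A$ is $2R\sigma$. The potential has slope $-\sin\psi$ along $A$, which is less than one in absolute value. A \emph{normal} of $A$ is a rational unit vector $\vn\perp\ve$. There are infinitely many normals, because a rational reflection takes $\ve$ to a coordinate vector. Given $A$ and a normal $\vn$, we can construct a rod $A'$ of the other colour in two ways.

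A \emph{fan link} has a Pythagorean angle $\theta\in(-\pi,\pi)$, and $A'$ may have any rational radius $R'$. The \emph{apex} of the link is $\vo=\vc-R\vn$, and we put
\[
 \vn'=\cos\theta\,\vn-\sin\theta\,\ve,\qquad \ve'=\sin\theta\,\vn+\cos\theta\,\ve,\qquad \vc'=\vo+R'\vn',\qquad h'=h .
\]
The \emph{map} of the link, from $A$ to $A'$, is $\rho_\theta$. If $\theta=0$ we call the link \emph{parallel}.

A \emph{twist link} requires $A$ to be red, and has a rational factor $\lambda>1$. Define $\beta$ by $\sin\beta=(\lambda^2-1)/(\lambda^2+1)$ and $\cos\beta=2\lambda/(\lambda^2+1)$, and put
\[
 \vc'=\vc+R\sin\beta\,\vn,\qquad \ve'=\cos\beta\,\ve\pm\sin\beta\,(\vn\times\ve),\qquad R'=R,\qquad h'=h-R\sin\beta ,
\]
with either sign. The map of the link, from $A$ to $A'$, is $z\mapsto\lambda z$. This link comes from a classical figure. Up to sign and a constant, the potential of a rod is the distance to the circle of radius $R$ around it. In a twist link, each of the two circles is a Villarceau circle of a torus around the other.

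\begin{lemma}\label{lem:link}
For a link with map $g$ from $A$ to $A'$, and all $z,w\in(-1,1)$,
\[
 |\varphi_A(z)-\varphi_{A'}(w)|\le|\vx_A(z)-\vx_{A'}(w)|,
\]
with equality if and only if $w=g(z)$.
\end{lemma}
\begin{proof}
Let $\psi$ and $\psi'$ be the angles of $z$ and $w$. In a fan link, both potentials equal $h-|\vx-\vo|$. So the inequality is the triangle inequality, with equality exactly when the two points lie on one half-line from $\vo$. The direction from $\vo$ to $\vx_A(z)$ is $\cos\psi\,\vn+\sin\psi\,\ve=\cos(\psi+\theta)\,\vn'+\sin(\psi+\theta)\,\ve'$, so this happens exactly when $\psi'=\psi+\theta$.

In a twist link, the squared distance is $R^2(\tan^2\psi+\tan^2\psi'-2\tan\psi\tan\psi'\cos\beta+\sin^2\beta)$, and the difference of the potentials is $R(\sin\beta+\sec\psi'-\sec\psi)$. The former minus the square of the latter is
\begin{align*}
 &2R^2\bigl(\sec\psi\sec\psi'-1-\tan\psi\tan\psi'\cos\beta-(\sec\psi'-\sec\psi)\sin\beta\bigr)\\
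 &\qquad=4R^2\,\frac{(1+\sin\beta)z^2-2zw\cos\beta+(1-\sin\beta)w^2}{(1-z^2)(1-w^2)}
 =\frac{8R^2(\lambda z-w)^2}{(\lambda^2+1)(1-z^2)(1-w^2)} .\qedhere
\end{align*}
\end{proof}

A \emph{system} is a finite graph whose vertices are rods and whose edges are links. A \emph{skeleton} is a system in which each rod $A$ has a rational \emph{base parameter} $z_A$, and so a \emph{base point} $\vx_A(z_A)$, such that
\begin{itemize}
\item the map of each link matches the base parameters of its rods, and the red base point has the strictly larger potential;
\item for any two distinct rods that are not linked, the potentials at the base points differ by strictly less than the distance between these points.
\end{itemize}

\begin{lemma}\label{lem:leaf}
Let $A$ be a rod of a skeleton. We can add a rod linked only to $A$, and again obtain a skeleton, in each of the following ways: by a fan link, with any prescribed rational base parameter in $(-1,1)$; or, if $A$ is red, by a twist link with some factor.
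\end{lemma}
\begin{proof}
For a fan link, the base parameters determine $\theta$. By choosing $R'$ we can put the new base point arbitrarily close to that of $A$, on the side required by the colours. For a twist link, the same is achieved by taking $\lambda$ close to one. When the two base points are close enough, the new rod satisfies the strict inequality with every other rod not linked to $A$, whichever normal we use.

Now let $B$ be linked to $A$. It has the colour of the new rod, so their potentials at the base points differ by the difference of their distances to the base point of $A$. This is strictly less than their distance to each other, unless they lie in the same direction from that point. The new direction is not parallel to $A$, and it turns around $A$ with the normal. So all but finitely many normals will do.
\end{proof}

\subsection{Laying out the network}
We build one system for each large even $J$. The graph will not depend on $J$, and the rods will converge as $J\to\infty$. A \emph{standard} rod has offset $0$, and has radius $1$ if it is red and $2$ if it is blue. Two standard rods of different colours and equal direction, whose centres differ by a normal, form a parallel link.

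A \emph{piece} is a path of rods from one standard red rod to another. The centres of these two rods differ by an even multiple of a common normal $\vn$, the \emph{axis} of the piece. We use two kinds.

\paragraph{Scaling pieces.}
Take rational $\lambda,\lambda'\ge2$ with twist angles $\beta,\beta'$, and let $R=1/\sin\beta$ and $R'=1/\sin\beta'$. Both radii lie in $(1,2)$. Place nine rods along the axis, alternately red and blue, with
\[
 \text{radii }1,2,R,R,1,R',R',2,1\qquad\text{and offsets }0,0,0,-1,-1,-1,0,0,0 .
\]
The third link is a twist link with factor $\lambda$. The sixth is a twist link with factor $\lambda'$, traversed from blue to red. All other links are parallel. The distances between consecutive centres are $1,\,2-R,\,1,\,R-1,\,R'-1,\,1,\,2-R',\,1$, which add up to $6$. The map of the piece is the scaling by $\lambda/\lambda'$. By choosing the signs, we let it turn the direction of the rods about the axis by $\beta+\beta'$, in whichever sense we like.

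For a scaling factor $\kappa$ from Section~\ref{sec:maps}, we take $\lambda'$ to be a large integer independent of $J$, and $\lambda=\kappa\lambda'$. For $(\lambda,\lambda')=(3,2)$ or $(2,3)$ we have $\beta+\beta'=\pi/2$. We call these two pieces \emph{quarter turns}; their maps are inverse to each other.

\paragraph{Rotation pieces.}
Start from a standard red rod with direction $\ve$. Apply a fan link with normal $\vn$, angle $\theta$ and new radius $H$, and then a fan link with normal $-\vn'$, angle $\theta$ and new radius $1$. The result is a standard red rod with direction $\ve$, displaced by $(2H\cos\theta-2)\,\vn-2H\sin\theta\,\ve$, and the map is $\rho_{2\theta}$. A rotation piece does this three times, with angles and radii
\[
 (2\theta,\;2),\qquad(-\theta,\;4\cos\theta),\qquad(0,\;8-2\cos2\theta-4\cos^2\theta).
\]
The total displacement is $10\,\vn$, the direction is unchanged, and the map is $\rho_{2\theta}$. As $\theta\to0$, the piece converges to a path of parallel links along the axis, with radii $1,2,1,4,1,2,1$.

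\medskip
Every entry of $\mathcal G$ is the map of a sequence of pieces. Each scaling factor occurs an even number of times, so we can choose the senses of turning such that the sequence preserves the direction of the rods.

We now draw the network. Let $M$ be a large even integer. Give each end of each arc its own point on the first coordinate axis, at a multiple of $10M$, such that the points belonging to any one node are consecutive. The \emph{bus} of a node is the part of the axis spanned by its points, extended by $M$ on both sides. Suppose that the $i$th arc starts at $(x,0,0)$ and ends at $(x',0,0)$, and let $t=3M\operatorname{sign}(x'-x)$. Its \emph{path} has the corners
\begin{gather*}
 (x,0,0),\quad(x,iM,0),\quad(x+t,iM,0),\quad(x+t,iM,M),\\
 (x'-t,iM,M),\quad(x'-t,iM,0),\quad(x',iM,0),\quad(x',0,0).
\end{gather*}
The paths are disjoint. We call the buses and the seven straight parts of each path \emph{runs}.

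Put a standard rod at every integer point of the drawing, red if the sum of the coordinates is even and blue otherwise, and link consecutive rods. In the middle third of the second run of each path, replace a stretch by the pieces for the map of the arc, followed by a quarter turn. In the middle third of the sixth run, replace a stretch by the other quarter turn. The standard rods have direction $(0,1,0)$ between the two quarter turns and $(0,0,1)$ elsewhere, so they are perpendicular to their runs. The maps of the links on a path compose to the map of its arc. We call such a link \emph{forward} if the path traverses it from red to blue, and \emph{backward} otherwise.

\begin{lemma}\label{lem:layout}
As $J\to\infty$, these systems converge to a skeleton with all base parameters zero.
\end{lemma}
\begin{proof}
In the limit, all links are parallel or twist links, and all centres lie on the drawing. Along a run, the potential at the centres alternately falls and rises at unit rate. This gives the strict inequality for non-consecutive rods on one run. Two unlinked rods outside the pieces have centres at distance at least $\sqrt2$, and potentials that differ by at most $1$. Finally, a centre in a piece has distance at least $M$ from all other runs, while all potentials at centres lie in $[-4,-1]$.
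\end{proof}

\subsection{Correction trees}
Mass moves only from red to blue. To send flow through a backward link, we will put a fixed measure on the link and let the flow reduce it. If the map $g$ of the link, from red to blue, is not the identity, then this measure will not be a step measure on both rods. The next lemma removes this difficulty.

Suppose that each rod of a system has a \emph{mass}, which is a measure on its parameters. A \emph{routing} assigns a non-negative measure to each link, such that at each rod the measures on its links add up to its mass. Here a measure on a link is expressed in the parameter of either rod, using the map of the link.

\begin{lemma}\label{lem:tree}
Let $B$ be the blue rod of a backward link that is not parallel, and let $g$ be the map of the link from red to blue. We can attach a tree of rods to $B$ such that the systems still converge to a skeleton, and the following holds for large $J$. For each rational $C>0$ and each interval $I$ with rational endpoints close to $0$, there are non-negative step masses on the new rods, and a non-negative step measure $m$, such that the conditions at the new rods determine a unique routing of the tree, and this routing delivers $m-g_*(C\sigma|_I)$ to $B$. The coefficients of these step measures do not depend on $I$.
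\end{lemma}
\begin{proof}
All measures below are restricted to the images of $I$. A \emph{relay} at a blue rod is a new red rod, attached by a parallel link, with a mass $C'\sigma$ added to both rods for a large constant $C'$. If the other links of the relay draw a measure $f\le C'\sigma$ from it, then the blue rod is left short of exactly $f$. We start with a relay $B'$ at $B$, and take $m=C'\sigma$. It remains to draw $g_*(C\sigma)$ from $B'$.

If $g$ is a rotation, we attach a blue rod to $B'$ by a fan link with map $g^{-1}$, and give it mass $C\sigma$.

Otherwise $g(z)=z/p$ for some rational $p\in(0,1)$ that does not depend on $J$. In the parameter $w$ of $B'$,
\[
 g_*\sigma=\frac p2\left(\frac1{(1-pw)^2}+\frac1{(1+pw)^2}\right)\dd w
 =\frac{p}{2(1+p^2)}(\dd x_++\dd x_-),\qquad x_\pm=\frac{w\pm p}{1\mp pw}.
\]
The maps $w\mapsto x_\pm$ are rotations. Attach two blue rods to $B'$ by fan links with these maps. It suffices to leave each of them short of a given rational multiple of $\dd x$, where $x$ is its parameter, which is close to $\pm p$.

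Let $B''$ be one of the two rods. We have $\tan(\psi\mp\pi/2)=(x-1/x)/2$. So if a rod is attached to $B''$ by a fan link with angle $\mp\pi/2$, then the measure $\sigma$ on it corresponds to $\frac14(1+x^{-2})\dd x$. Attach a red rod in this way, with mass $q\sigma$. Also attach to $B''$ a path consisting of a relay, a twist link with some factor $\lambda$, another relay, and a fan link with angle $\mp\pi/2$ to a blue rod of mass $q\lambda\sigma$. This path leaves $B''$ short of
\[
 \tfrac14q\lambda\dd\Bigl(\lambda x-\frac1{\lambda x}\Bigr)=\tfrac14q(\lambda^2+x^{-2})\dd x ,
\]
and the red rod provides $\frac14q(1+x^{-2})\dd x$. The net shortage is $\frac14q(\lambda^2-1)\dd x$, and we choose the rational $q>0$ accordingly. In both cases, the routing is determined from the leaves inwards and is non-negative.

In the limit system, we attach the rods one at a time by Lemma~\ref{lem:leaf}. For finite $J$ we repeat the construction with the same radii and twist factors, moving the normals along with $B$ by rational rotations that tend to the identity. In the first case, the angle of the last link tends to zero. So the enlarged systems converge to the enlarged skeleton.
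\end{proof}

\subsection{Assigning the masses}\label{sec:masses}
Attach the trees for all backward links that are not parallel. By continuity, each rod $A$ has a closed interval $W_A$ around its base parameter, its \emph{window}, on which the strict inequalities of the skeleton persist for all large $J$. Together with Lemma~\ref{lem:link} this gives the following.

\begin{quote}
$(\ast)$\quad The windows of different rods are disjoint in $\R^3$, and the functions $\varphi_A$ form a $1$-Lipschitz function $\varphi$ on their union. For $x\ne y$ we have $\varphi(x)-\varphi(y)=|x-y|$ if and only if $x$ is red, $y$ is blue, and $x$ and $y$ correspond under the map of a link.
\end{quote}

Choose smaller closed intervals $W_A'$ around the base parameters, with rational endpoints, such that for large $J$ every link at $A$ maps $W'_A$ into the window of its other rod. As $J\to\infty$, the interval $Z$ shrinks to $\{0\}$. So for large $J$, all its images along buses, paths and trees lie in the intervals $W_A'$. We now fix such a $J$. The system does not depend on $k$, so it is a constant of the reduction, and none of the choices made so far needs to be effective.

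\begin{lemma}\label{lem:masses}
Given $k$, we can compute non-negative step masses on the intervals $W_A'$, with equal red and blue totals, such that every routing gives a flow of the network and every flow arises from a routing. The flow on an arc corresponds to the measure on any forward link of its path. The number of terms in the masses and their coefficients do not depend on $k$.
\end{lemma}
\begin{proof}
Ignore the trees at first. Let $C$ be a large integer. We give each link a \emph{background} measure. On a bus it is $C\sigma|_Z$, and on a forward link it is zero. On a backward link of the path of $e$ it is $C\sigma|_I$ in the parameter of the red rod, where $I$ is the image of $I_e$ on that rod. The mass of a rod is the sum of the backgrounds of its links. For each node $v$, we add $b_v$ to the mass of one red rod on its bus. The masses are non-negative for large $C$, and the totals agree because the total supply is zero.

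Consider a routing, and subtract the backgrounds. At an inner rod of a path, the two remaining signed measures cancel. So for each arc $e$ there is a signed measure $f_e$ whose images are added on the forward links of its path and subtracted on the backward links. The forward links show that $f_e\ge0$, and then the backward links show that $f_e$ is concentrated on $I_e$. Now add the conditions at the red rods of a bus and subtract those at its blue rods. The links of the bus cancel, and what remains is~\eqref{eq:conservation}. So the measures $f_e$ form a flow.

Conversely, a flow determines these changes along the paths. By~\eqref{eq:conservation}, taking partial sums along each bus gives changes on its links that satisfy the conditions at all its rods. By Lemma~\ref{lem:networks}(c), all changes are bounded by a multiple of $\sigma$ that does not depend on $k$. For large $C$ they therefore leave all measures non-negative.

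The only terms of the masses that may fail to be step measures are the terms $g_*(C\sigma|_I)$ on the blue rods of non-parallel backward links. Replace each by the measure $m$ of Lemma~\ref{lem:tree}, and give the tree its masses. This changes neither the routings of the other links nor the difference of the totals.
\end{proof}

\subsection{Making the densities equal}
By $(\ast)$, routings are the same as tight plans between the weighted rods. We now remove the weights.

\begin{lemma}\label{lem:density}
Given $k$, we can compute sets $P$ and $S$ of pairwise disjoint segments with $|P|=|S|$, and a potential on them, such that a tight plan exists if and only if the network has a flow. Each segment is a part of a rod with rational end parameters, and carries the potential of that rod. The number of segments and their total length are bounded independently of $k$.

For $\net_k'$ there are moreover segments $p\in P$ and $s\in S$, and a constant $\kappa>0$, such that every tight plan moves mass $\kappa f(Z)$ from $p$ to $s$, where $f$ is the measure on the test arc in some flow.
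\end{lemma}
\begin{proof}
A \emph{ray} of a link is a segment from a red window point to the corresponding blue one. Extend $\varphi$ to a $1$-Lipschitz function on $\R^3$; it falls at unit rate along every ray. We first show that points inside a ray create no new connections. Let $x$ be interior to a ray $[x_0,x_1]$, let $y$ lie on a ray $[y_0,y_1]$, and suppose that $\varphi(x)-\varphi(y)=|x-y|$. Then $\varphi$ falls at unit rate along the polygonal path $x_0,x,y,y_1$, so this path is straight. Thus $x_1$ and $y_1$ lie on one half-line from $x_0$, and $|\varphi(x_1)-\varphi(y_1)|=|x_1-y_1|$. Both points are blue, so $x_1=y_1$ by $(\ast)$, and $y\in[x_0,x_1]$. In the same way, $\varphi(y)-\varphi(x)=|x-y|$ implies $x_0=y_0$ and $y\in[x_0,x_1]$. Taking $x=y$ shows that the interior of a ray meets no other ray.

Multiply the masses of Lemma~\ref{lem:masses} by a rational constant $\kappa>0$ so small that each has smaller density than the length measure of its rod. Put the whole segment $\vx_A(W_A')$ into $P$ or $S$, according to its colour. This segment has more mass than it should. We cancel the excess along one fan link of $A$. Every rod has a fan link, since every rod on a twist link also has a parallel link. Let $\vo$ be the apex of the chosen link.

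Split $W_A'$ into intervals $I$ on which the excess is a constant rational fraction $q$ of the length measure. The \emph{copy} of $\vx_A(I)$ with factor $t$ is its image under $\vx\mapsto\vo+t(\vx-\vo)$. It has $t$ times the length measure, and it is part of a rod with $t$ times the radius. We take $t$ slightly above $1$ if $A$ is red, and slightly below $1$ if $A$ is blue. Then the copy crosses the rays strictly between $A$ and their midpoints, and $\varphi$ agrees on it with the potential of its rod.

For each $I$ we add a \emph{group} of red and blue copies with distinct rational factors, all red factors being smaller than all blue ones. We require that the sum of the blue factors minus the sum of the red factors is $q$ if $A$ is red, and $-q$ if $A$ is blue. This is possible because every large enough rational number is a sum of distinct rationals from any given open interval of positive numbers. Different groups on one rod use disjoint ranges of factors. The number of groups is bounded and $q$ takes finitely many values as $k$ varies, so the number and total length of the copies are bounded. All segments are disjoint, and $|P|=|S|$.

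By the first paragraph, a tight plan moves mass only along rays, in the direction from the red end to the blue end. Record for each link the measure that passes the midpoints of its rays. Each group absorbs or emits exactly the excess of its rod, so these measures form a routing for the scaled masses. Conversely, given such a routing, we ship it directly between the rods. In each group, we then ship the red copies to the blue copies along the rays, counting the excess of the rod as one more copy of its colour. All this mass moves away from the apex, so the plan is tight.

For the last statement, take a forward link in the middle of the first run of the path of the test arc. Let its two rods use their other links for the groups, and let $p$ and $s$ be their segments.
\end{proof}

\subsection{Making the value rational}
By~\eqref{eq:integral}, the value of our potential is a rational number plus the \emph{logarithmic part}
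\[
 \Lambda=\sum\pm\frac{R^2}2\int\sec\psi\dd\psi=\sum\pm\frac{R^2}{2}\left[\log\frac{1+z}{1-z}\right]_{z_1}^{z_2}.
\]
The sum has one term for each segment, where $R$ is the radius and $[z_1,z_2]$ the range of parameters. The sign is $+$ for blue and $-$ for red.

\begin{lemma}\label{lem:rational}
We can add nine segments to the instance of Lemma~\ref{lem:density}, and extend the potential, such that its value becomes a rational number that we can compute. The segments remain disjoint, with rational endpoints and lengths and with $|P|=|S|$, and the existence of a tight plan is unaffected.
\end{lemma}
\begin{proof}
We add two planar instances. Each consists of segments that cross a sector with apex $\vo$, with potential $-|\vx-\vo|$. Such an instance has a tight plan if, along every half-line from $\vo$, the running total of red minus blue mass per unit angle stays non-negative and ends at zero.

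The first instance has a sector of small Pythagorean angle. Three segments are perpendicular to its first side: blue ones at distances $2$ and $3$ from $\vo$, and a red one at distance $5$. Three parallel segments meet that side at distances $1$ (red), $6$ (red) and $7$ (blue), and their normal makes an angle with cosine $11/61$ and sine $60/61$ with it. Each triple is balanced on every half-line. On the first side, the signed masses per unit angle are, in order,
\[
 \tfrac{61}{11},\quad-2,\quad-3,\quad5,\quad6\cdot\tfrac{61}{11},\quad-7\cdot\tfrac{61}{11}.
\]
All proper partial sums are positive. The logarithmic part per unit angle is
\[
 \tfrac12(4+9-25)+\tfrac12\cdot\tfrac{11}{61}(49-1-36)<0 .
\]
So for a small enough sector, the segments are disjoint, a tight plan exists, and the logarithmic part is negative. We scale this instance by an integer so large that the sum of its logarithmic part and $\Lambda$ is negative. This sum is a rational combination of logarithms of rationals, so we can write it as $-q\log r$, where $1/q$ is a positive integer and $r>1$ is rational.

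The second instance has three parallel rods with a common apex: red ones with radii $q/2$ and $2$, and a blue one with radius $2+q/2$. We restrict them to $0\le z\le(r-1)/(r+1)$. This instance has a tight plan, and its logarithmic part is $\frac12\bigl((2+q/2)^2-4-q^2/4\bigr)\log r=q\log r$.

Translate the three instances so far apart that their distances exceed all differences in potential. Then the combined potential is $1$-Lipschitz and has a rational value, and a tight plan moves no mass between different instances.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is a constant $n_0$ for which the following problem is undecidable. The input consists of an integer $K$ and two sets $P$ and $S$ of at most $n_0$ segments in $\R^3$, of equal total length, all pairwise disjoint and with integer endpoints and integer lengths. The question is whether the Euclidean earth mover's distance satisfies $\demd(P,S)\le K$. The same holds for the question whether $\demd(P,S)=K$.
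\end{theorem}
\begin{proof}
Given $k$, apply Lemmas~\ref{lem:density} and~\ref{lem:rational} to $\net_k$, and let $K$ be the value of the potential. By Lemmas~\ref{lem:tight} and~\ref{lem:networks}(a), we have $\demd(P,S)>K$ if $\TM$ accepts $k$, and $\demd(P,S)=K$ otherwise. Scaling all coordinates by $t$ multiplies $\demd$ by $t^2$, so we can clear all denominators.
\end{proof}

We can approximate $\demd(P,S)$ to any additive precision, by cutting the segments into short parts and replacing each part by a point. So the theorem also rules out the separation bounds on which exact geometric computation usually relies.

\begin{corollary}
No computable function of the inputs in Theorem~\ref{thm:main}, with positive rational values, is a lower bound on $|\demd(P,S)-K|$ whenever this difference is non-zero.
\end{corollary}

The second family of networks gives a statement about plans that involves no exact comparison.

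\begin{theorem}\label{thm:plan}
There are constants $n_0$ and $\delta>0$ for which no algorithm does the following. Given $P$ and $S$ as in Theorem~\ref{thm:main}, and segments $p\in P$ and $s\in S$, output a rational number within $\delta|P|$ of the mass that some optimal plan moves from $p$ to $s$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:density} to $\net_k'$. A tight plan always exists, so all optimal plans are tight. By Lemma~\ref{lem:networks}(b), they all move nothing from $p$ to $s$ if $\TM$ accepts $k$, and they all move at least $\kappa\sigma(Z)/16$ if $\TM$ rejects $k$. As $|P|$ is bounded, the latter amount is at least $3\delta|P|$ for a rational constant $\delta>0$. Clearing denominators preserves this ratio. If the algorithm existed, the set of all $k$ for which its output is at most $\delta|P|$ would be decidable. This set would contain all accepted inputs and no rejected input, contrary to the choice of $\TM$.
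\end{proof}

\section{Higher dimensions}\label{sec:higher}
The undecidability result passes to objects of higher dimension by taking products. An $r$-dimensional simplex carries its $r$-dimensional volume as mass.

\begin{corollary}\label{cor:simplices}
Let $r\ge1$ and $d\ge r+2$. It is undecidable whether $\demd(P,S)\le K$, where $K$ is an integer and $P$ and $S$ are sets of $r$-dimensional simplices in $\R^d$ with integer vertices, disjoint relative interiors and equal total volume. This holds even if the number of simplices is bounded by a constant that depends only on $r$.
\end{corollary}
\begin{proof}
Take an instance from Theorem~\ref{thm:main}. Replace every segment by its product with $[0,1]^{r-1}$, and triangulate each box without new vertices. A plan for the segments gives a plan of the same cost for the boxes, by keeping the new coordinates fixed. A plan for the boxes projects to a plan for the segments whose cost is no larger. So the distance is unchanged.
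\end{proof}

\section{Conclusion}
We have shown that the Euclidean earth mover's distance from points to segments can be determined exactly in any dimension, and that for two sets of segments in $\R^3$ it cannot even be compared with an integer. We did not estimate the number of segments in the reduction, which is large, or the running time of the exact algorithm.

Our construction uses the third dimension for twist links, for crossings, and to let more than two rays meet at a point of a segment. It also relies on the objects having lower dimension than the space, and on the Euclidean metric. It therefore says nothing about full-dimensional simplices or about the $L_1$ metric. The main remaining question is whether the problem is decidable for two sets of segments in the plane.

\end{document}
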